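# A Perceptron Convergence Theorem for Spike Timing Dependent Plasticity with a Designed Teacher Current

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron that is forced to fire at the desired times need not learn these times through spike timing dependent plasticity (STDP), even if suitable weights exist. We show that a different teacher input removes this obstacle without any change to the plasticity rule. We consider a leaky integrate-and-fire neuron with an absolute refractory period and static synapses, and finitely many arbitrary input patterns that can be repeated exactly. We construct a periodic order of presentation and a periodic teacher current, made of a constant and of instantaneous pulses of both signs. The teacher sees neither the input spikes, nor the weights, nor the output. Suppose that some weight vector produces the desired spikes within given tolerances and with a given margin. Then, for all small learning rates and all initial weights, STDP reaches the set of solutions and eventually stays there, although plasticity is never switched off. For a broad class of pair-based learning windows, such a guarantee holds if and only if the two-sided Laplace transform of the window has a real zero. The standard exponential window always has one. If its potentiation and depression parts have equal area, polynomial training time suffices.

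## 1 Introduction

In the standard model of STDP, each pair of a presynaptic spike at time $t^{pre}$ and a postsynaptic spike at time $t^{post}$ changes the synaptic weight by $\eta K(t^{post}-t^{pre})$, and the result is clipped to $[0,1]$. Here $\eta>0$ is the learning rate, and the learning window is

$$K(s)=\begin{cases}W_+e^{-s/\tau_+}, & s>0,\\ -W_-e^{s/\tau_-}, & s\le 0,\end{cases}\tag{1}$$

with $W_\pm,\tau_\pm>0$. Legenstein, Naeger and Maass [1, 2] asked whether this rule has the property expressed by the Perceptron Convergence Theorem [3]: can a neuron be taught, from any initial weights, every transformation that it could stably implement? For a teacher that makes the neuron fire at the target times, they found that the answer is negative. Their positive result is an average case criterion for linear Poisson neurons and binary target weights, and it restricts the correlations among the inputs.

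Later work on learning spike times mostly replaced the rule. The rules of [4, 5] compare actual and desired spikes explicitly. The perceptron rule is realized in [6] with anti-Hebbian plasticity at excitatory synapses, and it is argued in [7] that a synapse has to know whether a spike was desired or spurious. Closest to the present article are two studies that keep Hebbian STDP. In [8], STDP together with spike-frequency adaptation approximates the perceptron rule when the teaching input follows the taught input. In [9], a teacher observes the errors and times its stimuli accordingly, which is shown by simulation to work for synchronous inputs. We know of no guarantee for rule (1) with arbitrary input spike trains.

We prove such a guarantee in section 2, for integrate-and-fire neurons with static synapses, repeatable input patterns, targets with a margin, and small learning rates. The teacher chooses the order of the patterns and injects a current that is fixed in advance. The target weights may be analog and need not be stable under STDP. The proof has two ingredients.

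- There is a postsynaptic spike train under which STDP performs a prescribed perceptron update, up to a small error, *whatever the input spikes are*.
- A fixed current can make the neuron emit this spike train just when the update is needed. The firing threshold detects the error, and the refractory period stores it.

We also determine exactly which learning windows permit such a theorem. Section 3 gives consequences, including a mistake bound for a teacher that does observe the output.

We take the reduction of spike timing to linear inequalities with tolerance intervals from [5], and the use of a squared distance as a measure of progress from [3]. Our formula (8) is an exact form of the known fact that STDP responds to the derivative of the postsynaptic rate [10].

## 2 A criterion for convergence on arbitrary inputs

**The neuron.** We use the leaky integrate-and-fire neuron of the simulations in [1], with $n$ static excitatory synapses. Time is measured in units of the membrane time constant. The membrane potential obeys

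$$\dot V=-V+I(t)+J(t),\qquad I(t)=I_0+\sum_{i=1}^n\sum_{u}w_i(u)\,\alpha(t-u).\tag{2}$$

Here $u$ runs over the spike times of input $i$, and $w_i(u)$ is the weight when the spike arrives. The kernel is $\alpha(s)=e^{-s/\tau_s}$ for $s\ge0$ and $\alpha(s)=0$ for $s<0$. When $V\ge\theta$ the neuron fires. It is then held at $V_r<\theta$ for a refractory period $\rho>0$ and responds again from the end of that period on. Training starts at $V=V_r$.

The teacher current $J$ is a constant plus pulses. A pulse of size $A$ changes $V$ by $A$ at once, unless the neuron is refractory.

**The learning window.** Plasticity is always active, and all spike pairs count. A pair takes effect at the later of its two spikes, and simultaneous updates are applied in a fixed order.

We call a window $K\not\equiv0$ *admissible* if it is left-continuous, has bounded variation, changes sign finitely often, decays at least exponentially, and the interval $\Lambda=\{\lambda:\int|K(s)|e^{\lambda s}ds<\infty\}$ is open. Examples are (1), differences of Gaussians, and piecewise polynomial windows of bounded support. For $\lambda\in\Lambda$ put

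$$\hat K(\lambda)=\int_{-\infty}^{\infty}K(s)\,e^{\lambda s}\,ds .$$

For window (1), write $a=1/\tau_+$ and $b=1/\tau_-$. Then $\hat K(\lambda)=W_+/(a-\lambda)-W_-/(b+\lambda)$ on $\Lambda=(-b,a)$, and this vanishes at

$$\lambda=\frac{aW_--bW_+}{W_++W_-}.\tag{3}$$

This zero is at $\lambda=0$ when the window is balanced, that is, when $W_+\tau_+=W_-\tau_-$. For the parameters of experiment 1 in [1] one has $1/\lambda=820$ ms.

**Tasks.** A *pattern* consists of spike trains $S_1,\dots,S_n\subset[0,T]$ with at most $N$ spikes each. The *response* of a weight vector $\mathbf w$ is the output on $[0,T]$ when the pattern is presented alone, with fixed weights, $J=0$ and $V(0)=V_r$.

A *target* is a list of tolerance intervals $[t_k^-,t_k^+]$, $k=1,\dots,m$, where $m\ge0$. We put $t_0^\pm=-\rho$ and $t_{m+1}^-=T$, and we require $t_{k-1}^++\rho<t_k^-$ for $k=1,\dots,m+1$. A *task* consists of $P$ patterns with one target each. A weight vector *solves* the task if each response has one spike in each of its tolerance intervals and no other spike.

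After a spike at time $\hat t$, the potential at time $t\ge\hat t+\rho$, computed without threshold and without teacher, is

$$V_{\mathbf w}(\hat t,t)=I_0+(V_r-I_0)e^{-(t-\hat t-\rho)}+\mathbf w\cdot\mathbf x,\qquad x_i=\sum_{u\in S_i}\phi(u),\tag{4}$$

where

$$\phi(u)=\int_{\hat t+\rho}^{t}e^{-(t-s)}\alpha(s-u)\,ds .$$

The function $\phi$ depends on $\hat t$ and $t$, but not on the pattern. It satisfies $0\le\phi\le1$ and $\int\phi\le\tau_s$, and it is 2-Lipschitz. For $t<\hat t+\rho$ we put $V_{\mathbf w}(\hat t,t)=V_r$.

**Definition 2.1** *A constraint $q=(p,\hat t,t,y)$ consists of a pattern index $p$, a time $\hat t\in[t_{k-1}^-,t_{k-1}^+]$ from the target of that pattern, and either*

- *$y=-1$ and $\hat t+\rho\le t\le t_k^-$, where $1\le k\le m+1$, or*
- *$y=+1$ and $t=t_k^+$, where $1\le k\le m$.*

*Its slack is $h_q(\mathbf w)=y\,(V_{\mathbf w}(\hat t,t)-\theta)$. The margin of $\mathbf w$ is the smallest slack of any constraint.*

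We write $y_q,\phi_q,\mathbf x_q$ for the quantities that belong to $q$. A vector with positive margin solves the task. Indeed, after a spike in interval $k-1$ the potential stays below $\theta$ until $t_k^-$, and for $k\le m$ it reaches $\theta$ before $t_k^+$.

**Training.** A *schedule* is a sequence of presentations of the patterns, separated by pauses of length at least $\rho$. A *protocol* is a schedule together with a teacher current. Under any schedule $|I(t)|\le B$, where

$$B=|\theta|+|V_r|+|I_0|+\frac{nN}{1-e^{-\rho/\tau_s}} .$$

Hence $V_{\mathbf w}(\hat t,t)$ is $2B$-Lipschitz in each of its two time arguments.

Asking for a margin excludes only degenerate cases. Call a response *regular* if the threshold is crossed with positive slope at each spike, and the last refractory period ends before $T$.

**Lemma 2.1** *Let $t_1<\dots<t_m$ be a regular response of $\mathbf w^*$. For all small $\delta>0$, the vector $\mathbf w^*$ has positive margin for the intervals with centers $t_k$ and radii $\delta_k=\delta^{m+1-k}$.*

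**Proof:** Put $t_0=-\rho$, $\delta_0=0$ and $\delta_{m+1}=1$. By regularity and compactness there is a $\kappa>0$ such that, for small $\delta$, the constraints with $\hat t=t_{k-1}$ have slack at least $\kappa\delta_k$. Moving $\hat t$ within its interval changes the potential by at most $2B\delta_{k-1}\le2B\delta\,\delta_k$. ∎

We can now state the criterion. The letter $C$ denotes positive constants that depend only on the window and on the neuron parameters $\theta,V_r,I_0,\rho,\tau_s$.

**Theorem 2.1** *Let $K$ be an admissible window.*

*(a) Suppose that $\hat K$ has a zero $\lambda\in\Lambda$. Let the neuron parameters, the numbers $n,N,T$, a number $\gamma>0$ and $P$ targets be given. Then there are a periodic protocol and an $\eta_0>0$ with the following property. Take any $P$ patterns for which some $\mathbf w^*\in[0,1]^n$ has margin at least $\gamma$, any initial weights in $[0,1]^n$, and any learning rate $0<\eta\le\eta_0$. Then at all times after the first $\lceil2/\eta\rceil$ periods, the weight vector has margin at least $\gamma/8$ and thus solves the task.*

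*(b) For window (1), with $\lambda$ as in (3), the period and $1/\eta_0$ are bounded by a polynomial in $n,N,P,T,1/\gamma$ and $e^{|\lambda|T}$. Its coefficients depend only on the window and the neuron parameters. The pulses have absolute size at most $nN\exp(Ce^{|\lambda|T})$.*

*(c) Suppose that $\hat K$ has no zero in $\Lambda$. Then there are a neuron, a task with one synapse and one pattern that is solvable with positive margin, and an initial weight such that the following holds for all small $\eta$. The weight never solves the task, whatever the schedule and whatever output spikes the teacher induces.*

Note the order of the quantifiers in (a). The protocol is chosen before the patterns and the initial weights, so it contains no information about them.

We use one estimate throughout. An interval of length $\rho$ contains at most 2 output spikes and at most $2N$ spikes of any one input. Say that a pair *straddles* a time if one of its spikes lies at or before that time and the other at or after it. Summing geometric series gives, for each synapse,

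$$\sum|K(t^{post}-t^{pre})|\le\begin{cases}C&\text{over the pairs with a given input spike,}\\ CN&\text{over the pairs with a given output spike,}\\ CN&\text{over the pairs that straddle a given time.}\end{cases}\tag{5}$$

**Proof of (a) and (b):** No margin exceeds $\theta-V_r$, so we may assume $\gamma\le B$.

**Step 1 (finitely many constraints).** Divide the square $[-\rho,T]^2$ of pairs $(\hat t,t)$ into cells of side at most $\gamma/(32B)$. For each $p$, each $y$ and each cell, select one constraint if there is any. This gives a set $\mathcal Q$ of size

$$Q\le2P\lceil32B(T+\rho)/\gamma\rceil^2 .$$

The slack of any constraint differs by at most $\gamma/8$ from that of its selected representative. Put

$$X=N\sqrt n,\qquad \omega=\frac{\gamma}{2\sqrt n},\qquad d_0=\frac{\gamma}{12X},\qquad \varepsilon=\frac{\omega}{8QX},\qquad \xi=\frac{\omega d_0}{8Q},$$

and let

$$\mathcal W=\{\mathbf w\in[0,1]^n:\ h_q(\mathbf w)\ge\gamma/2\text{ for all }q\in\mathcal Q\}.$$

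Since $\|\mathbf x_q\|\le X$, every weight vector within Euclidean distance $3d_0$ of $\mathcal W$ has margin at least $\gamma/8$. We show that the weights end up within this distance.

**Step 2 (a firing rate that performs a perceptron update).** For a rate function $r$ put

$$F[r](u)=\int K(s-u)\,r(s)\,ds .$$

This is the total plasticity that an input spike at time $u$ receives from output at rate $r$. We claim that there are numbers $L\ge T+3\rho$, $c>0$ and $r_{min}>0$, and $L$-periodic functions $r_q$ for $q\in\mathcal Q$, such that

$$r_{min}\le r_q\le\frac1{2\rho},\qquad \big|F[r_q](u)-c\,y_q\phi_q(u)\big|\le c\,\varepsilon\quad\text{for all }u\in[0,T].\tag{6}$$

Consider the convex cone of the functions $F[r]$ on $[0,T]$, where $r\ge0$ is continuous with compact support. Suppose that it is not dense in the continuous functions on $[0,T]$. By the Hahn–Banach theorem there is then a signed measure $\nu\ne0$ on $[0,T]$ with $\int F[r]\,d\nu\ge0$ for all such $r$. This means that $K*\nu\ge0$ almost everywhere. But

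$$\int (K*\nu)(s)\,e^{\lambda s}\,ds=\hat K(\lambda)\int e^{\lambda u}\,d\nu(u)=0,$$

so $K*\nu=0$ almost everywhere. The Fourier transform of $K$ is nonzero on some interval, and that of $\nu$ is an entire function. Hence $\nu=0$, a contradiction.

We can therefore approximate each $y_q\phi_q$ within $\varepsilon/2$ by some $F[r]$. Replace each $r$ by $\sum_{j\in\mathbb Z}r(\cdot+jL)$ plus a positive constant. For large $L$ and a small constant, the error stays below $\varepsilon$. Multiplication by a small common factor $c$ gives (6).

For window (1) we show that (6) holds with no error and with

$$L\le C(T+1),\qquad r_{min}\ge e^{-|\lambda|T}/C,\qquad c\ge e^{-2|\lambda|T}/C.\tag{7}$$

Let $g$ be periodic with a Lipschitz derivative, and put $\mathcal Dg=ab\,g+(a-b)g'-g''$. Integration by parts gives

$$\int_u^\infty e^{-a(s-u)}\mathcal Dg(s)\,ds=bg(u)+g'(u),\qquad \int_{-\infty}^u e^{b(s-u)}\mathcal Dg(s)\,ds=ag(u)-g'(u).$$

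Therefore

$$F[\mathcal Dg]=(W_++W_-)\,(g'-\lambda g).\tag{8}$$

We first construct a positive rate that causes no plasticity on $[0,T]$. Since $-b<\lambda<a$, there is a $\beta\in(0,1)$ such that

$$(a-\lambda z)(b+\lambda z)\ge\beta(1+|\lambda|)\quad\text{for all }z\in[-\beta,1].$$

Let $\chi$ be the periodic function that equals 1 on $[0,T+3\rho]$, falls with slope $-\beta$ to the value $-\beta$, stays there for a while, and returns to 1 with slope $\beta$. Choose the length of the lower stretch so that $\chi$ has mean zero. Its period $L$ then satisfies $T+3\rho+2\le L\le C(T+1)$.

The function $g_0(s)=\exp(\lambda\int_0^s\chi)$ is $L$-periodic, with $\max g_0/\min g_0\le Ce^{|\lambda|T}$. Moreover

$$\mathcal Dg_0=\big[(a-\lambda\chi)(b+\lambda\chi)-\lambda\chi'\big]\,g_0$$

lies between $\beta g_0$ and $Cg_0$. So a positive multiple $r_0$ of $\mathcal Dg_0$ satisfies $e^{-|\lambda|T}/C\le r_0\le1/(4\rho)$. By (8), $F[r_0]=0$ on $[0,T]$.

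Next let $\zeta$ be a smooth function that equals 1 on $[0,T]$ and 0 outside $[-1,T+1]$, with $\zeta,\zeta',\zeta''$ bounded by an absolute constant. Let $g_q$ be the $L$-periodic extension of

$$\frac{\zeta(s)}{W_++W_-}\int_0^se^{\lambda(s-u)}\,y_q\phi_q(u)\,du .$$

By (8), $F[\mathcal Dg_q]=y_q\phi_q$ on $[0,T]$. The bounds on $\phi_q$ give $|\mathcal Dg_q|\le Ce^{|\lambda|T}$. Take $c=e^{-2|\lambda|T}/C$ so small that $c|\mathcal Dg_q|\le r_0/2$. Then $r_q=r_0+c\,\mathcal Dg_q$ satisfies (6) and (7).

**Step 3 (from rates to spikes).** Let $M$ be a power of two with $MLr_{min}\ge4$. Its value is fixed in step 6. Choose $\sigma_q\in[\frac12,1]$ so that $\ell_q=\sigma_qM\int_0^Lr_q$ is an odd integer. Put

$$\Phi(s)=\sigma_q\int_0^sr_q,\qquad Z_q=\{s\in\mathbb R:\Phi(s)\in\mathbb Z\}.$$

The gaps between consecutive points of $Z_q$ lie in $[2\rho,\,2/r_{min}]$.

On the shifted set $Z_q-jL$, the function $M\Phi$ runs through the integers congruent to $-j\ell_q$ modulo $M$. Since $\ell_q$ is odd, each integer occurs exactly once as $j$ runs from 1 to $M$. With $f(z)=K(\Phi^{-1}(z/M)-u)$ we thus have

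$$\sum_{j=1}^M\sum_{s\in Z_q}K(s-u-jL)=\sum_{k\in\mathbb Z}f(k).$$

The last sum differs from $\int f=\sigma_qM\,F[r_q](u)$ by at most the total variation of $f$, which is that of $K$. Hence

$$\Big|\sum_{j=1}^M\sum_{s\in Z_q}K(s-u-jL)-\sigma_qMc\,y_q\phi_q(u)\Big|\le Mc\,\varepsilon+C\quad\text{for all }u\in[0,T].\tag{9}$$

**Step 4 (the neuron decides whether to update).** One period of the protocol consists of one *lesson* for each $q=(p,\hat t,t,y)\in\mathcal Q$. In its own time coordinate a lesson occupies $[-\Pi,(M+1)L+\rho)$, where the pause $\Pi\ge2\rho$ satisfies $Be^{-\Pi/\tau_s}\le\xi/2$. Pattern $p$ is presented with onsets $0,L,\dots,ML$.

The constant part of $J$ is $-3B$. Between pulses the total current thus lies in $[-4B,-2B]$. This has three consequences outside refractory periods.

- The neuron fires only at pulses.
- If $V\ge-4B$, this remains true until the next pulse.
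- During a time $s$ without pulses, $\theta-V$ remains at least $e^{-s}$ times its starting value.

Put $G=3\rho+2/r_{min}$ and $A=6Be^G$. The negative pulses below have absolute size at most $A$ and are at least $\rho$ apart. So $V\ge-4B-A/(1-e^{-\rho})$ at all times. A *forcing pulse*, of size $5B+A/(1-e^{-\rho})$, therefore fires the neuron unless it is refractory.

Put $s_0=t$ if $y=-1$, and $s_0=t+\rho/2$ if $y=+1$. Let $s_1<s_2<\dots$ be the points of $Z_q$ in $[t+3\rho,(M+1)L]$. The lesson contains the following pulses.

1. A forcing pulse at $\hat t$.
2. A test pulse of size $3B(1-e^{-(t-\hat t-\rho)})-y\gamma/2$ at $t$.
3. If $y=+1$, a forcing pulse at $s_0$.
4. A pulse of size $5B$ at each $s_j$ with $j\ge1$.
5. A pulse of size $-A$ at each $s_j+3\rho/4$ with $j\ge0$.

We say that the lesson is *triggered* if the neuron fires at $s_0$.

The neuron always fires at $\hat t$. Let $\tilde V$ be the potential that the actual input current $I$ alone would produce at time $t$ after this reset, without threshold, and put $\tilde h=y(\tilde V-\theta)$. The first term of the test pulse cancels the effect of the constant current. So the neuron fires at $t$ if and only if $\tilde V\ge\theta+y\gamma/2$.

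For $y=-1$, the lesson is therefore triggered if and only if $\tilde h\le\gamma/2$. For $y=+1$, the forcing pulse at $s_0$ is lost in the refractory period exactly when the neuron has fired at $t$. The lesson is then triggered if and only if $\tilde h<\gamma/2$. In both cases

$$\tilde h<\gamma/2\ \Longrightarrow\ \text{triggered}\ \Longrightarrow\ \tilde h\le\gamma/2.\tag{10}$$

The outcome persists for the rest of the lesson. Note that $2\rho\le s_{j+1}-s_j\le G$.

- If the neuron fires at $s_j$, it is refractory when the pulse $-A$ arrives. Hence $V\ge-4B$ just before $s_{j+1}$, and the pulse $5B$ fires it again.
- If it does not fire at $s_j$, it is not refractory at $s_j+3\rho/4$. This includes the case $j=0$, $y=+1$, where its last spike lies $5\rho/4$ back. The pulse $-A$ takes effect, so $\theta-V\ge Ae^{-G}=6B$ just before $s_{j+1}$. The neuron stays silent.

Thus the neuron fires at $\hat t$ and at most once in $[t,s_0]$. After that it fires at all of $s_1,s_2,\dots$ if the lesson is triggered, and not at all otherwise.

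**Step 5 (the plasticity of one lesson).** Let $\boldsymbol\Delta_q$ be the vector whose $i$th entry is the sum of $K$ over the pairs of synapse $i$ that take effect during the lesson. By (5), each of the following groups of pairs contributes at most $CN$:

- the pairs with a spike before the lesson,
- the pairs with an output spike at $\hat t$, $t$ or $s_0$,
- the pairs with an input spike in the presentation with onset 0.

In a lesson that is not triggered there are no other pairs. In a triggered lesson, the other pairs join $s_1,s_2,\dots$ to the input spikes $u+jL$ with $1\le j\le M$. Extending $s_1,s_2,\dots$ to all of $Z_q$ adds only pairs that straddle $L$ or $(M+1)L$, and these also contribute at most $CN$.

Now sum (9) over $u\in S_i$. We obtain a constant $C_1\ge1$, depending only on $K$ and $\rho$, such that

$$\begin{aligned}\|\boldsymbol\Delta_q-\sigma_qMc\,y_q\mathbf x_q\|&\le(Mc\,\varepsilon+C_1)X&&\text{if the lesson is triggered,}\\ \|\boldsymbol\Delta_q\|&\le C_1X&&\text{otherwise.}\end{aligned}\tag{11}$$

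By (5) we can take $C_1$ so large that, for each synapse, the sum of $|K|$ over one period is at most $H=C_1QNM$.

**Step 6 (convergence).** Let $M$ be the least power of two with $MLr_{min}\ge4$ and $Mc\,\omega\ge8QC_1X$. Let $\eta_0$ be the largest $\eta$ with

$$\eta\,nNH\le\xi/2,\qquad \eta\sqrt n\,H\le d_0,\qquad \eta\,nH^2\le Mc\,\omega d_0/16.\tag{12}$$

None of our choices depends on the patterns or on the initial weights.

We first deal with clipping. Let $z_0,z^\circ\in[0,1]$, and let $z_j$ be $z_{j-1}+e_j$ clipped to $[0,1]$. Then

$$(z_j-z^\circ)^2\le(z_{j-1}-z^\circ)^2+2(z_{j-1}-z^\circ)e_j+e_j^2 .$$

Sum over $j$ and use $|z_{j-1}-z_0|\le\sum_{l<j}|e_l|$. This gives

$$(z_k-z^\circ)^2\le(z_0-z^\circ)^2+2(z_0-z^\circ)\sum_{j=1}^ke_j+\Big(\sum_{j=1}^k|e_j|\Big)^2.\tag{13}$$

Let $\mathbf w$ be the weight vector at the start of a period. Let $\mathbf w^\circ$ be the nearest point of $\mathcal W$, and suppose that $d=\|\mathbf w-\mathbf w^\circ\|\ge d_0$. Put

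$$v=\max_{q\in\mathcal Q}\big(\gamma/2-h_q(\mathbf w)\big)>0 .$$

The slacks are affine in $\mathbf w$, so $\mathbf w+\frac{v}{v+\gamma/2}(\mathbf w^*-\mathbf w)$ lies in $\mathcal W$. Hence $d\le2v\sqrt n/\gamma$, that is, $v\ge\omega d>\xi$.

During the period each weight moves by at most $\eta H$. The synaptic current left over from earlier lessons is at most $\xi/2$ after the pause $\Pi$. By (12), every lesson therefore has $|\tilde h-h_q(\mathbf w)|\le\xi$.

By (10), a constraint that attains $v$ is triggered, and every triggered constraint has $h_q(\mathbf w)\le\gamma/2+\xi$. So the quantity

$$y_q\mathbf x_q\cdot(\mathbf w^\circ-\mathbf w)=h_q(\mathbf w^\circ)-h_q(\mathbf w)$$

is at least $v$ for one triggered lesson and at least $-\xi$ for all of them. With (11) we obtain

$$(\mathbf w^\circ-\mathbf w)\cdot\sum_q\boldsymbol\Delta_q\ \ge\ Mc\Big(\frac v2-Q\xi-Q\varepsilon Xd\Big)-QC_1Xd\ \ge\ \frac{Mc\,\omega d}{8}.$$

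Let $d'$ be the distance from $\mathcal W$ at the end of the period. Applying (13) to each synapse and using (12) gives

$$d'^2\le d^2-\frac{\eta Mc\,\omega d}{4}+\eta^2nH^2\le d^2-\frac{\eta Mc\,\omega d}{8}.\tag{14}$$

It follows that $d'\le d-\eta Mc\,\omega/16\le d-\eta\sqrt n/2$.

The initial distance is at most $\sqrt n$. So after at most $\lceil2/\eta\rceil$ periods, some period starts at a distance below $d_0$. Within any period the weight vector moves by at most $\eta\sqrt nH\le d_0$, and a period that starts at distance at least $d_0$ ends at a smaller distance. Hence all later periods start at a distance below $2d_0$, and the distance is below $3d_0$ at all later times. This proves (a).

Part (b) follows by inserting (7) into the definitions of $M$, $H$, $\eta_0$ and $A$, with $\Pi$ chosen minimal. The period has length $Q\,(\Pi+(M+1)L+\rho)$. ∎

**Proof of (c):** We begin with an observation on any admissible window. There is an $s_+$ such that $K$ has one sign on $(s_+,\infty)$ and does not vanish identically there. We call this the sign of the rightmost lobe, and define $s_-$ and the sign of the leftmost lobe in the same way.

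Let $\lambda$ increase to $\sup\Lambda$. In $e^{-\lambda s_+}\hat K(\lambda)$ the integral over $s\le s_+$ stays bounded. The integral over $s>s_+$ diverges, by monotone convergence and because $\Lambda$ is open. The lower end of $\Lambda$ is treated in the same way. Thus

$$\text{near the upper (lower) end of }\Lambda,\ \hat K\text{ has the sign of the rightmost (leftmost) lobe.}\tag{15}$$

Now suppose that $\hat K>0$ on $\Lambda$. We construct a nonempty finite spike train $S$ with

$$\sum_{u\in S}K(t-u)\ge0\quad\text{for all }t\in\mathbb R.\tag{16}$$

If $K\ge0$, a single spike will do. Otherwise, by (15), $K$ is negative only inside $[s_-,s_+]$. By left-continuity it exceeds a positive constant on a closed interval to the right of $s_+$, and on one to the left of $s_-$.

For large $R$ and small $\delta>0$ define

$$k_j=\inf\{K(s):|s-j\delta|\le\delta\}\ \text{ if }|j\delta|\le R,\qquad k_j=0\ \text{ otherwise.}$$

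In both cases $K(s)\ge k_j$ whenever $|s-j\delta|\le\delta$. Put $\psi(\lambda)=\delta\sum_jk_je^{\lambda j\delta}$. We show that $R$ and $\delta$ can be chosen so that $\psi>0$ on $\mathbb R$.

The negative $k_j$ are bounded and have $j\delta\in[s_--\delta,s_++\delta]$. For large $|\lambda|$ they are outweighed by one of the two intervals on which $K$ is positive. So there is a $\lambda_0$ such that $\psi(\lambda)>0$ for $|\lambda|\ge\lambda_0$, for all large $R$ and all small $\delta$.

On $[-\lambda_0,\lambda_0]$, the continuous functions $\int_{-R}^RK(s)e^{\lambda s}ds$ increase with large $R$. Their limit is $\hat K(\lambda)>0$ inside $\Lambda$ and $+\infty$ outside. By compactness they are positive on the whole interval once $R$ is large. Fix such an $R$. Since $K$ has bounded variation, $\psi$ converges to this integral uniformly on $[-\lambda_0,\lambda_0]$ as $\delta\to0$. Hence $\psi>0$ on $\mathbb R$ for small $\delta$.

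We now use Pólya's theorem [11, Theorem 56]: if a real polynomial is positive on $[0,\infty)$, then its product with $(1+z)^\ell$ has non-negative coefficients for all large $\ell$. (See [12] for related results on convolutions.) It applies to $\sum_jk_jz^j$ after division by the lowest power of $z$ that occurs.

For such an $\ell$, let $S$ have $\binom\ell l$ spikes in $[l\delta,(l+1)\delta)$ for $l=0,\dots,\ell$. For $t\in[j\delta,(j+1)\delta)$, the sum in (16) is at least $\sum_l\binom\ell lk_{j-l}\ge0$. This proves (16).

Take $S$ as the only pattern, with $N=|S|$. Consider any run of consecutive updates, the first at time $t'$ and the last at time $t''$. By (16), the pairs whose output spike lies in $(t',t'')$ have a non-negative sum. The run differs from this set only by pairs that straddle $t'$ or $t''$. By (5), its increments therefore add up to at least $-\eta CN$.

Start from $w=1$ and apply this to the run since the weight last had the value 1. No clipping from above occurs in this run. Hence $w\ge1-\eta CN>1/2$ at all times, if $\eta$ is small. If instead $\hat K<0$ on $\Lambda$, the same argument for $-K$ gives a pattern for which a weight that starts at 0 stays below $1/2$.

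It remains to choose the task. Put $I_0=V_r=0$. Let $V_1(t)$ be the potential that $S$ produces with weight 1 and without threshold, and let $V_{max}$ be its maximum. Let $T$ exceed the last input spike and the first time of this maximum by more than $2\rho$.

If $\hat K>0$, take $\theta=V_{max}/2$ and the target with no spikes. Then $w^*=0$ has positive margin, while every $w>1/2$ makes the neuron fire.

If $\hat K<0$, take $\theta$ slightly below $V_{max}$, and let $t_1$ be the first spike for $w^*=1$. After the reset, the potential is $V_1(t)-V_1(t_1+\rho)e^{-(t-t_1-\rho)}$. Up to time $T$ this stays below $V_{max}$ by an amount that does not vanish as $\theta\to V_{max}$. So there is no second spike when $\theta$ is close to $V_{max}$. Since $V_1$ is piecewise analytic, we can choose such a $\theta$ for which the crossing has positive slope. Lemma 2.1 gives a target with one spike for which $w^*$ has positive margin, while no $w<1/2$ makes the neuron fire. ∎

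## 3 Consequences for supervised learning with STDP

For the standard window the criterion is always met. Lemma 2.1 and Theorem 2.1(a) therefore give the following form of the result.

**Corollary 3.1** *Let $K$ be window (1) with any positive parameters. Let $\mathbf w^*\in[0,1]^n$ have regular responses to finitely many patterns, and let $\delta>0$. There is a periodic protocol such that, for all small learning rates and all initial weights, the following holds from some time on. Each response of the current weight vector has as many spikes as that of $\mathbf w^*$, and corresponding spikes are at most $\delta$ apart.*

For other windows the criterion can often be read off from the shape.

**Corollary 3.2** *Let $K$ be admissible.*

*(i) If the leftmost and rightmost lobes have opposite signs, the conclusion of Theorem 2.1(a) holds.*

*(ii) Let $K$ be even and take both signs, with $K(s)\ge0$ for $|s|<s_0$ and $K(s)\le0$ for $|s|>s_0$. Then the conclusion of Theorem 2.1(a) holds if and only if $\int K\ge0$.*

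**Proof:** In case (i), $\hat K$ changes sign by (15). In case (ii),

$$\hat K(\lambda)=\int K(s)\cosh(\lambda s)\,ds\le\cosh(\lambda s_0)\int K ,$$

so there is no zero if $\int K<0$. If $\hat K(0)=\int K\ge0$, there is a zero by (15). ∎

Soft weight bounds [13] multiply each potentiation by $(1-w)^\mu$ and each depression by $w^\mu$. The criterion of [1] concerns the limit $\mu\to0$, and our result also holds for small $\mu$. We keep the clipping, so that single updates cannot leave $[0,1]$.

**Corollary 3.3** *For the protocol of Theorem 2.1(a) there is a $\mu_0>0$ such that its guarantee holds for soft weight bounds with any exponent $0<\mu\le\mu_0$.*

**Proof:** The factors are at most 1, so the bounds on the movement of the weights remain valid. For an increment $e_j>0$ applied at weight $z$, the one-step inequality before (13) gains the term

$$2(z^\circ-z)\big(1-(1-z)^\mu\big)e_j\le2(1-z)\big(1-(1-z)^\mu\big)e_j\le\mu\,e_j .$$

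Here we used $x(1-x^\mu)\le\mu x\ln(1/x)\le\mu/2$. Negative increments are symmetric. The middle expression in (14) thus gains at most $\mu\eta nH$, and the last inequality in (14) still holds for $\mu\le\mu_0=Mc\,\omega d_0/(16nH)$. ∎

Since the learned weights have a margin, a standard covering argument shows that they also work on new inputs. The correlations among the inputs can be arbitrary.

**Corollary 3.4** *Let $K$ be admissible with a zero of $\hat K$ in $\Lambda$. Draw $P$ pairs of a pattern and a target independently from a distribution under which a fixed $\mathbf w^*$ almost surely has margin at least $\gamma$. Train as in Theorem 2.1(a), and let $\epsilon>0$. Except with probability $(2+32nN/\gamma)^ne^{-\epsilon P}$ over the sample, every weight vector that occurs after $\lceil2/\eta\rceil$ periods responds correctly to a new pair with probability at least $1-\epsilon$.*

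**Proof:** Take a grid in $[0,1]^n$ with spacing at most $\gamma/(32nN)$ and at most $(2+32nN/\gamma)^n$ points. Rounding to the grid changes each slack by at most $\gamma/32$.

Call a grid point bad if its margin on a random pair is below $\gamma/16$ with probability more than $\epsilon$. A bad point has margin at least $\gamma/16$ on the whole sample with probability at most $e^{-\epsilon P}$. Suppose that this happens for no bad point. A vector with margin at least $\gamma/8$ on the sample then rounds to a point that is not bad. Its own margin on a new pair is therefore positive with probability at least $1-\epsilon$. ∎

The protocol of Theorem 2.1 is long, since it tests every constraint and has to outweigh the plasticity caused by the tests. It becomes much shorter in the following *feedback paradigm*.

Trials are isolated, so that no spike pairs are formed across trials. In a test trial the weights are frozen, and the teacher observes the response. After a wrong response the pattern is presented once more, and the output is clamped to a single spike at a time chosen by the teacher. The teacher still sees neither the inputs nor the weights.

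**Theorem 3.1** *Consider window (1) in the feedback paradigm. Take any sequence of patterns and targets on which some $\mathbf w^*\in[0,1]^n$ has margin at least $\gamma>0$. Let $R>0$ bound the Euclidean norm of $\big(\sum_{u\in S_i}|K(s-u)|\big)_{i=1,\dots,n}$ for all these patterns and all $s$. There are a number $c_*\ge e^{-2|\lambda|T}/(C(T+1))$ and a randomized teacher, both independent of the patterns, such that for $\eta=c_*\gamma/R^2$ the expected total number of wrong responses is at most*

$$\frac{R^2\,\|\mathbf w(0)-\mathbf w^*\|^2}{c_*^2\,\gamma^2}.$$

**Proof:** As in [5], the teacher reacts to the first error in the response. This is either a spike that comes too early or a tolerance interval that ends without a spike. Together with the preceding output spike, or with $\hat t=-\rho$ if there is none, it determines a constraint $q$ with $h_q(\mathbf w)\le0$. Hence $y_q\mathbf x_q\cdot(\mathbf w^*-\mathbf w)\ge\gamma$.

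Take the rate $r_q$ of step 2, which satisfies $F[r_q]=c\,y_q\phi_q$ on $[0,T]$. Replace its part on $s<0$ by a point mass $\int_{-\infty}^0e^{bs}r_q(s)\,ds$ at 0. Replace its part on $s>T+1$ by a point mass $\int_{T+1}^\infty e^{-a(s-T-1)}r_q(s)\,ds$ at $T+1$. Since the window is exponential on each side, this does not change $F[r_q]$ on $[0,T]$.

The resulting measure has mass at most $(T+1+\tau_++\tau_-)/(2\rho)$. The teacher normalizes it and draws the time of its spike from it. The expected increment before clipping is then $\eta c_q\,y_q\mathbf x_q$, where

$$c_q\ge c_*=\frac{2\rho c}{T+1+\tau_++\tau_-}.$$

By (13), each wrong response lowers the conditional expectation of $\|\mathbf w-\mathbf w^*\|^2$ by at least $2\eta c_*\gamma-\eta^2R^2=c_*^2\gamma^2/R^2$. This squared distance is non-negative, so summing over the trials gives the bound. ∎

## 4 Discussion

The failure of the Perceptron Convergence Theorem for STDP that was found in [1, 2] depends on the choice of the teacher. For an integrate-and-fire neuron with static synapses, a suitable fixed current lets the standard rule learn every finite task that is solvable with a margin. The synapses need no error signal and do not distinguish desired from spurious spikes. The teacher needs no feedback either. Under exact clamping each weight evolves independently of the others, whereas our current leaves one decision per lesson to the neuron, and this decision depends on all weights together.

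The condition on input correlations in [1] is thereby replaced by a condition on the window alone. A real zero $\lambda$ of $\hat K$ means that output at a rate proportional to $e^{\lambda t}$ causes no net plasticity for any input. By modulating the rate around such a baseline, the teacher can move the weights in either direction. Without a zero there is an input pattern for which every output spike pushes the weight the same way.

The result concerns what STDP can do in principle, and we do not claim that the brain generates such currents. The construction uses exact repetitions of the patterns, strong instantaneous pulses, and a known window that is the same at all synapses. Our time bounds have high degree, and for unbalanced windows they grow exponentially in $|\lambda|T$. The margin supplied by Lemma 2.1 can be exponentially small in the number of target spikes, and the counterexample in Theorem 2.1(c) may use a very dense burst. The dynamic synapses simulated in [1] are not covered.
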